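# A Short Proof of Sharp Adaptivity for the Blockwise James-Stein Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Low and Zhao showed that, in the Gaussian white noise model, a blockwise James-Stein estimator asymptotically attains the minimax risk over every Sobolev ball. We give a short, self-contained proof. The initial block is assumed to have length $n^{o(1)}$, as it does for the smallest choice their construction allows. The proof rests on one quantity, the expected squared distance from a normal mean to the line through the observation. This quantity determines the James-Stein risk by an exact identity, and it bounds the minimax risk from below by a reflection argument. Neither Pinsker's theorem nor the linear minimax problem is needed, and Pinsker's formula for Sobolev balls follows as a by-product.

**Keywords:** Adaptive estimation; Invariance; James-Stein estimator; Minimax; Pinsker constant; Sobolev space; White noise.

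**AMS 2020 Subject Classification:** Primary: 62G05; Secondary: 62C20, 62G20.

## 1 Introduction

An estimator is sharp adaptive over a family of parameter sets if its maximum risk over each set is asymptotically equal to the minimax risk over that set. For Sobolev balls such estimators go back to Efromovich and Pinsker (1984). Cai, Low and Zhao (2009, Theorem 1) obtain this property by applying James-Stein shrinkage to slowly growing blocks of coefficients. The purpose of this paper is to give a simpler proof of their theorem.

The existing proofs pass through linear estimators, in three stages. An oracle inequality (Donoho and Johnstone (1995)) compares the James-Stein rule with the best linear rule on each block. Blockwise linear rules are then compared with the minimax linear rule. Finally the theorem of Pinsker (1980) shows that nonlinear rules do no better asymptotically. Besides the paper of Cai, Low and Zhao, see Cavalier and Tsybakov (2001) and Tsybakov (2009, Chapter 3).

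The last stage is the hardest. One solves an extremal problem over the ellipsoid, builds a Gaussian prior from the solution, and controls the effect of the prior mass that falls outside the ellipsoid. Allard (2025) gives a recent quantitative version of this argument. Belitser and Levit (1995) give a variant based on the van Trees inequality.

Our proof compares the estimator with the minimax risk directly. Consider an oracle who sees both the data and the parameter, and who chooses in each block the multiple of the data closest to the parameter. The James-Stein rule does as well as this oracle, up to $2/n$ per block. On the other hand, if each block of the parameter is rotated at random, then the Bayes rule is itself a multiple of the data in each block, so it cannot beat the oracle. Since these rotations nearly preserve a Sobolev ball, the theorem follows. The argument applies to every parameter point, so no least favorable point has to be found and no sharp constant has to be computed.

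The use of spherical symmetry originates with Stein (1956). Brown and Zhao (2012) explain shrinkage heuristically by projecting the mean onto the line through a typical observation. An oracle that minimizes the loss rather than the risk is also used by Xie, Kou and Brown (2012). Closest to our lower bound are Marchand (1993) and Beran (1996), who study the best equivariant rule on a single sphere. Beran obtains Pinsker's bound for Euclidean balls in this way; see also Beran (2010) and, for regression, Dicker (2016). What we add is the identity (8) below, which we have not seen stated, and its use to match the upper and lower bounds without evaluating either.

Section 2 defines the estimator and Section 3 contains the whole proof. The two remaining sections are supplements. They use the same lemmas to recover Pinsker's constant and to treat Besov balls with $p=2$.

## 2 The estimator

Expanding the white noise model $dY(t)=f(t)\,dt+n^{-1/2}dW(t)$ in an orthonormal basis gives the observations
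$$
y_i=\theta_i+\sigma\epsilon_i,\qquad \sigma=n^{-1/2},\qquad \epsilon_i\overset{iid}{\sim}N(0,1),\quad i=1,2,\dots \tag{1}
$$
The risk of an estimator is $R(\theta,\hat\theta)=E_\theta\|\hat\theta-\theta\|^2$. The minimax risk over a set $\Theta\subset\ell^2$ is
$$
R_*(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}R(\theta,\hat\theta),
$$
where the infimum is over all estimators. Write $[x]$ for the integer part of $x$. The estimator $\tilde\theta^*$ of Cai, Low and Zhao is obtained in three steps.

1. Put $b=1+1/\log n$ and $K_1=[\log_b n]-1$. Take an integer $K_0$ such that $[b^{K_0}]\ge3$ and $[b^k]-[b^{k-1}]\ge 3$ for all $k>K_0$. Put $I_0=[b^{K_0}]$ and $I_1=[b^{K_1}]$.

2. Form the initial block $G_{K_0}=\{1,\dots,I_0\}$ and the $K=K_1-K_0$ further blocks $G_k=\{i:[b^{k-1}]<i\le[b^k]\}$, $K_0<k\le K_1$. Write $m_k$ for the size of $G_k$, and $x_{(k)}$ for the restriction of a sequence $x$ to $G_k$.

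3. Set $\tilde\theta^*_i=0$ for $i>I_1$, and
$$
\tilde\theta^*_{(k)}=\Big(1-\frac{(m_k-2)\sigma^2}{\|y_{(k)}\|^2}\Big)_+y_{(k)},\qquad K_0\le k\le K_1 .
$$

Step 1 does not determine $K_0$. It holds whenever $b^{K_0}\ge3\log n$, so the smallest choice has $I_0=O(\log n)$. We allow any choice with $I_0=n^{o(1)}$. Some such convention is implicit in the original theorem, since $K_0=K_1$ would give a single block of about $n$ coordinates and an inconsistent estimator.

We need only the following properties of the blocks:
$$
I_0\to\infty,\qquad I_0+K=n^{o(1)},\qquad I_1\sim n,\qquad i/j<b\ \text{ for } i,j\in G_k,\ k>K_0. \tag{2}
$$
The first holds because $m_{K_0+1}\ge3$ forces $b^{K_0}(b-1)>2$. The second follows from $K\le\log_bn=O(\log^2n)$. The last two are immediate from the definitions.

## 3 Sharp adaptivity over Sobolev classes

Let
$$
\Theta(\alpha,B)=\Big\{\theta:\sum_{i=1}^\infty c_i\theta_i^2\le B\Big\},\qquad c_i\ge0,\qquad c_i=Ci^{2\alpha}(1+o(1))\ \text{ as } i\to\infty, \tag{3}
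$$
where $C>0$, and write $R_*(\alpha,B)$ for the minimax risk over this set. The periodic Sobolev ball $\|f\|_2^2+\|f^{(\alpha)}\|_2^2\le B$ has this form in the Fourier basis, with $C=\pi^{2\alpha}$.

**Theorem 1** (Cai, Low and Zhao). *Let $\tilde\theta^*$ be the estimator of Section 2, with $I_0=n^{o(1)}$. For every $\alpha>0$, $B>0$ and weights as in (3),*
$$
\lim_{n\to\infty}\frac{\sup_{\theta\in\Theta(\alpha,B)}R(\theta,\tilde\theta^*)}{R_*(\alpha,B)}=1 .
$$

The proof uses two lemmas about the oracle described in the introduction. For $w\in\mathbb R^m$ and $Z\sim N(w,\sigma^2I)$, its risk is
$$
L(w)=E\min_{t\in\mathbb R}\|tZ-w\|^2=\|w\|^2-E\frac{\langle w,Z\rangle^2}{\|Z\|^2}. \tag{4}
$$
By rotation invariance, $L(w)$ depends only on $\|w\|$, $m$ and $\sigma$.

**Lemma 1.** *Let $m\ge3$ and $\tilde w=(1-(m-2)\sigma^2/\|Z\|^2)_+Z$. Then*
$$
E\|\tilde w-w\|^2\le\min\{m\sigma^2,\ L(w)+2\sigma^2\}.
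$$

**Proof:** By scaling we may take $\sigma=1$. If $g$ is continuous away from $0$ and homogeneous of degree $-d$, with $d=1$ or $2$, then
$$
E\big[\langle Z-w,Z\rangle\, g(Z)\big]=(m-d)\,Eg(Z). \tag{5}
$$
This is a case of the identity of Stein (1981). To verify it, fix a unit vector $u$. The function $t^{m-d}e^{-\|tu-w\|^2/2}$ vanishes at $t=0$ and at infinity, so its derivative has integral zero:
$$
\int_0^\infty\big(m-d-\langle tu-w,tu\rangle\big)\,t^{m-d-1}e^{-\|tu-w\|^2/2}\,dt=0 .
$$
Multiplying by $g(u)$ and integrating over the unit sphere gives (5) in polar coordinates.

Put $a=E\big[\langle w,Z\rangle/\|Z\|^2\big]$. Apply (5) first to $g(z)=1/\|z\|^2$ and then to $g(z)=\langle w,z\rangle/\|z\|^2$. Since $E\langle w,Z\rangle=\|w\|^2$, we get
$$
1-a=E\frac{\langle Z-w,Z\rangle}{\|Z\|^2}=(m-2)E\frac1{\|Z\|^2},\qquad\quad L(w)=(m-1)a. \tag{6}
$$
Let $\hat w=Z-(m-2)Z/\|Z\|^2$ be the untruncated rule of James and Stein (1961). Expanding the square and using the first part of (6),
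$$
E\|\hat w-w\|^2=m-2(m-2)(1-a)+(m-2)(1-a)=2+(m-2)a. \tag{7}
$$
This is at most $m$, because $a\le 1$ by (6). It is also at most $L(w)+2$, because the second part of (6) turns (7) into
$$
E\|\hat w-w\|^2=2+\frac{m-2}{m-1}\,L(w). \tag{8}
$$

It remains to recall why truncation can only help (Baranchik (1964)). With $h(Z)=((m-2)/\|Z\|^2-1)_+$ we have
$$
\|\hat w-w\|^2-\|\tilde w-w\|^2=h(Z)^2\|Z\|^2+2h(Z)\langle w,Z\rangle .
$$
The last term has nonnegative mean, since $h$ is even and nonnegative, and the density of $Z$ is larger at $z$ than at $-z$ whenever $\langle w,z\rangle>0$. ∎

**Lemma 2.** *Take finitely many disjoint finite blocks of indices, and a vector $w_k$ on the $k$th block. Let $S$ be the set of sequences that have norm $\|w_k\|$ on the $k$th block, for each $k$, and vanish outside the blocks. If $\rho\ge1$ and $\rho^{-1/2}S\subset\Theta$, then*
$$
\sum_kL(w_k)\le\rho\,R_*(\Theta).
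$$

**Proof:** Let $V$ be a random element of $S$ whose blocks $V_k$ are independent and uniform on their spheres. Let $\epsilon$ and $\xi$ be standard normal sequences, independent of each other and of $V$. Put
$$
Z=V+\sigma\epsilon,\qquad y=\rho^{-1/2}Z+\sigma(1-\rho^{-1})^{1/2}\xi .
$$
Given $V$, the sequence $y$ follows model (1) with parameter $\rho^{-1/2}V\in\Theta$. Conditional expectation minimizes mean squared error, so every estimator satisfies
$$
\rho\sup_{\theta\in\Theta}R(\theta,\hat\theta)\ \ge\ E\|\rho^{1/2}\hat\theta(y)-V\|^2\ \ge\ \sum_kE\|E(V_k\mid Z,\xi)-V_k\|^2 .
$$
Given $(Z,\xi)$, the block $V_k$ has density proportional to $\exp(\langle v,Z_k\rangle/\sigma^2)$ on its sphere, where $Z_k$ is the $k$th block of $Z$. This law is invariant under the reflection that fixes $Z_k$ and negates its orthogonal complement. Its mean is therefore a multiple of $Z_k$. Hence the $k$th term is at least $E\min_t\|tZ_k-V_k\|^2$, which equals $L(w_k)$ because $\|V_k\|=\|w_k\|$. ∎

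**Proof of Theorem 1:** The ratio is at least 1 by the definition of $R_*=R_*(\alpha,B)$, so only an upper bound is needed. Let $\rho_n$ be the largest value of $c_i/c_j$ with $i,j$ in the same block $G_k$, $K_0<k\le K_1$. By (2) and (3), $\rho_n\to1$.

Fix $\theta\in\Theta(\alpha,B)$. Replacing $\theta_{(k)}$ by a vector of the same norm multiplies $\sum_{i\in G_k}c_i\theta_i^2$ by at most $\rho_n$. Thus Lemma 2 applies with $w_k=\theta_{(k)}$ and gives
$$
\sum_{k=K_0+1}^{K_1}L(\theta_{(k)})\le\rho_nR_* . \tag{9}
$$
Use the first bound of Lemma 1 on the initial block and the second bound on the other blocks. The coordinates beyond $I_1$ contribute $\sum_{i>I_1}\theta_i^2$. By (9),
$$
R(\theta,\tilde\theta^*)\le\rho_nR_*+\frac{I_0+2K}{n}+\frac{B}{\inf_{i>I_1}c_i}. \tag{10}
$$
The right side does not depend on $\theta$, and by (2) and (3) its last two terms are $n^{-1+o(1)}+O(n^{-2\alpha})$.

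A crude lower bound on $R_*$ shows that these terms are negligible. Choose $A$ with $c_i\le Ai^{2\alpha}$ for all $i$, and let $N$ be the largest integer with $A(2N)^{2\alpha}N\sigma^2\le B$. Then $N\asymp n^{1/(2\alpha+1)}$. Apply Lemma 2 to the $N$ pairs $\{1,2\},\dots,\{2N-1,2N\}$, with $\|w_k\|=\sigma$ and $\rho=1$. This gives
$$
R_*\ge\kappa N\sigma^2\asymp n^{-2\alpha/(2\alpha+1)}, \tag{11}
$$
where $\kappa$ is the value of (4) for $m=2$ and $\|w\|=\sigma=1$. We have $\kappa>0$ because $Z$ is almost surely not parallel to $w$. Since $2\alpha/(2\alpha+1)<\min(1,2\alpha)$, the right side of (10) is $(1+o(1))R_*$. ∎

The same estimates give the uniform version of the theorem, which Cai, Low and Zhao state without detailed proof. Let $(\alpha,B)$ range over a compact subset of $(0,\infty)^2$, and normalize $C=1$. Suppose that $c_i/i^{2\alpha}$ is bounded and tends to 1, both uniformly over this set. Then $\rho_n\to1$ uniformly, and by (10) and (11) the ratio in Theorem 1 lies between 1 and
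$$
\rho_n+O\big((I_0+K)\,n^{-1/(2\alpha+1)}+n^{-4\alpha^2/(2\alpha+1)}\big),
$$
with a uniform implied constant. Hence the ratio tends to 1 uniformly.

**Remark:** Restricting $t$ in (4) to be nonrandom gives $L(w)\le m\sigma^2\|w\|^2/(m\sigma^2+\|w\|^2)$. So Lemma 1 implies the usual comparison of the James-Stein rule with the best linear rule. The stronger oracle is useful because, by Lemma 2, its risk is also a lower bound.

## 4 The minimax constant

The value of $R_*(\alpha,B)$ played no role above. We now show that it can be recovered from (9). The weights $d_i$ and the point $\theta$ in the following proof are Pinsker's.

**Theorem 2** (Pinsker). *For every $\alpha>0$, $B>0$ and weights as in (3),*
$$
R_*(\alpha,B)\sim\Big(\frac{(2\alpha+1)B}{C}\Big)^{\frac1{2\alpha+1}}\Big(\frac{\alpha}{(\alpha+1)n}\Big)^{\frac{2\alpha}{2\alpha+1}}. \tag{12}
$$

**Proof:** We first bound $L$ from below. Take $\sigma=1$, $m\ge2$ and $r=\|w\|>0$. Let $X\sim\chi^2_{m-1}$ be the squared length of the component of $Z$ orthogonal to $w$. Then $\|Z\|^2-X$ is independent of $X$ and has mean $r^2+1$. By the Cauchy-Schwarz inequality,
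$$
L(w)=r^2E\frac{X}{\|Z\|^2}\ge\frac{r^2(EX)^2}{E(X\|Z\|^2)}=\frac{(m-1)r^2}{m+2+r^2}\ge\frac{m-1}{m+2}\cdot\frac{mr^2}{m+r^2}\ge\frac{mr^2}{m+r^2}-3 .
$$
Using the concavity of $x/(1+x)$ and rescaling, we obtain for all $w$
$$
L(w)\ge\sum_{i=1}^m\frac{\sigma^2w_i^2}{\sigma^2+w_i^2}-3\sigma^2. \tag{13}
$$

Choose $\mu>0$ with $\sigma^2\sum_i\sqrt{c_i}\,(\mu-\sqrt{c_i})_+=B$. Put $d_i=(1-\sqrt{c_i}/\mu)_+$ and $P=\sigma^2\sum_id_i$. Then $(1-d_i)^2\le c_i/\mu^2$ and $\sigma^2\sum_id_i(1-d_i)=B/\mu^2$. The estimator $(d_iy_i)$ therefore has risk at most $B/\mu^2+\sigma^2\sum_id_i^2=P$ on $\Theta(\alpha,B)$. Thus $R_*\le P$.

Write $\mu=\sqrt C\,T^\alpha$, so that $T\to\infty$ with $n$. Approximating sums by integrals gives
$$
nB\sim CT^{2\alpha+1}\int_0^1x^\alpha(1-x^\alpha)\,dx,\qquad nP\sim T\int_0^1(1-x^\alpha)\,dx .
$$
Eliminating $T$ shows that $P$ is asymptotic to the right side of (12). Also $T=o(n)$, so $d_i=0$ for all $i>I_1$ when $n$ is large.

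Finally let $\theta_i^2=\sigma^2(\mu/\sqrt{c_i}-1)_+$ for $i>I_0$, and $\theta_i=0$ otherwise. Then $\theta\in\Theta(\alpha,B)$, and $\theta_i^2/(\sigma^2+\theta_i^2)=d_i$ for $i>I_0$. By (9) and (13),
$$
\rho_nR_*\ge P-(I_0+3K)/n=(1-o(1))P .\qquad ∎
$$

## 5 Other parameter spaces

Lemma 2 requires approximate rotation invariance but no convexity. As an example, index (1) by wavelet levels $j\ge j_0\ge2$, where level $j$ carries a vector $\theta_{(j)}$ of $2^j$ coefficients. Consider the Besov ball
$$
\Theta=\Big\{\theta:\sum_{j\ge j_0}\big(2^{j\alpha}\|\theta_{(j)}\|\big)^q\le B\Big\}.
$$
Let $\tilde\theta^w$ apply the rule of Lemma 1 to each level $j\le\log_2n$ and estimate the higher levels by zero. For these balls with $q\ge2$, Cai, Low and Zhao (2009, Theorem 2) bound the limiting ratio to the minimax risk by $1.25$, and by $1$ when $q=2$.

**Theorem 3.** *For this ball, with any $\alpha,B,q>0$, we have $\sup_{\theta\in\Theta}R(\theta,\tilde\theta^w)\sim R_*(\Theta)$.*

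**Proof:** The ball is invariant under rotations within levels. Lemma 1, and Lemma 2 with $\rho=1$, give for $\theta\in\Theta$
$$
R(\theta,\tilde\theta^w)\le R_*(\Theta)+\frac{2\log_2n}{n}+B^{2/q}\sum_{j>\log_2n}2^{-2j\alpha}=R_*(\Theta)+O\Big(\frac{\log n}{n}+n^{-2\alpha}\Big).
$$
Now take the largest $j$ with $2^{2j\alpha}2^{j-1}\sigma^2\le B^{2/q}$, and split level $j$ into $2^{j-1}$ pairs. As in (11), Lemma 2 gives $R_*(\Theta)\ge\kappa2^{j-1}\sigma^2\asymp n^{-2\alpha/(2\alpha+1)}$, so the remainder is $o(R_*(\Theta))$. ∎
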